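# Self-Financing Peer-to-Peer Data Sharing: A Sharp Worst-Case Threshold under Submodular Values and Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a peer-to-peer (P2P) crowdsensing market, a user can both sense and request data, and her values and costs are private. We determine when such a market is guaranteed to retain a constant fraction of the optimal welfare without a subsidy. Users have independent, finitely supported types, with monotone submodular values and monotone subadditive costs. Mechanisms must be Bayesian incentive compatible, interim individually rational, and exactly budget balanced. Define the *load* as the optimum's cost of shared data, divided by its welfare and multiplied by the harmonic number of the largest audience a sensor can reach. A load bound κ guarantees a positive fraction of the optimum, uniformly over all markets, if and only if κ < 1. The fraction tends to one when the welfare-to-cost ratio grows faster than the logarithm of the number of users. When sensors and requesters are distinct, we determine the exact worst-case fraction as that number grows. These are existence results, with no claim of computational efficiency.

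## 1 Introduction

### 1.1 Background and Motivations

Jiang, Gao, Duan, and Huang [1] proposed to run mobile crowdsensing as a P2P market. A user may sense a data item, buy a copy from someone who has sensed it, or go without. They asked how this market should be designed, and analyzed one family of prices in a continuum population. Coupled data items were left open.

Two features of that analysis hide the main obstacle. First, its revenue-sharing payments depend on the requester's benefit, which is normally private. Second, a negligible part of a continuum can supply everyone. In a finite market somebody must pay for the data. Requesters understate their values, sensors overstate their costs, and one user may do both.

Existing theory covers parts of this problem. With *public costs*, cost-sharing mechanisms for an excludable good lose at most a logarithmic multiple of its cost [3], [4], and the logarithm is necessary [5], [6]. Dobzinski and Ovadia [7] extended the guarantee to combinatorial values. With *public values*, the problem is one of procurement [9], [10]. For data reuse between task owners and sensors, Jiang et al. [2] gave a truthful two-sided auction that uses reserve prices to balance the budget.

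When *both sides are private*, full efficiency is generally impossible [11]. Bilateral trade still admits a constant fraction of the optimum [12], and the best constant is 1/2 [13], even in a broad class of multidimensional markets [14]. No constant is possible for a good that many users must finance jointly [5], [8]. A guarantee for data markets must therefore depend on how valuable the data are relative to their cost. To our knowledge, this dependence has not been determined when values and costs are both private.

### 1.2 Solutions and Contributions

Let $W^*$ be the optimal expected welfare, and let $C$ be the expected cost of the data shared in the optimum. There are $N$ users, and each can reach at most $\Delta$ others. With $H_n=\sum_{k=1}^n 1/k$, put

$$\kappa_\Delta=H_\Delta C/W^*,\qquad \kappa_N=H_NC/W^*.$$

The results below assume independent finite types, submodular values, and subadditive costs. They concern Bayesian mechanisms with voluntary participation and no subsidy.

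- *Sharp Threshold:* If $\kappa_\Delta\le\kappa<1$, some mechanism attains $(1-\kappa)^3W^*/27$, whatever the number of users. For $\kappa\ge1$, no positive fraction can be guaranteed over all markets.
- *Near-Full Efficiency with Endogenous Roles:* If $\kappa_N\le\kappa$, some mechanism attains $(1-5\kappa^{1/4})W^*$. Each user may buy and sell at once, and her values may be correlated with her costs.
- *Exact Efficiency with Separated Roles:* When sensors and requesters are distinct, the worst-case fraction under $\kappa_N\le\kappa$ converges to an explicit function $e(\kappa)$ as $N\to\infty$. For small $\kappa$, the loss is $\kappa^{1/2+o(1)}$. With public costs it is at most $\kappa$.

Several ingredients are borrowed. The harmonic penalty is the potential mechanism of [7], and the procurement payment bound follows [9, Proposition 4.1]. Paying suppliers a fixed share of value appears in [1], [10]. We also use buyer-chosen offers [15], random role assignment [16], core–tail decomposition [17], and near-equal-revenue distributions [5], [6]. The new steps are to share the cost of an *auction*, to handle dual roles through an equilibrium among *teams*, and to obtain the exact curve from a differential inequality.

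Section 2 gives the model. Sections 3 and 4 construct the general mechanisms, Section 5 derives the exact curve, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

In this section, we describe the network, the users, and the admissible mechanisms.

### 2.1 Network Model

There are $N\ge2$ users. User $j$ can sense any subset of a finite, possibly empty, set $\Omega_j$ of *samples*. A sample specifies a data item and a quality. The sets $\Omega_j$ are disjoint, with union $\Omega$. For $A\subseteq\Omega$ and a set $T$ of users, write $A_j=A\cap\Omega_j$ and $A_T=\bigcup_{j\in T}A_j$.

User $j$ can reach a public set $\mathcal N_j$ of other users, and $\Delta=\max_j|\mathcal N_j|\ge1$. As in [1], delivered quality is verifiable and requesters cannot resell.

### 2.2 User Model

User $i$ has a private type $(v_i,c_i)$.

- The value $v_i:2^\Omega\to\mathbb R_+$ is monotone and submodular, with $v_i(\emptyset)=0$. It depends only on her own samples and those that can reach her.
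- The cost $c_i:2^{\Omega_i}\to\mathbb R_+$ is monotone and subadditive, with $c_i(\emptyset)=0$.

Types are independent across users and have known distributions with finite support. The functions $v_i$ and $c_i$ may be arbitrarily correlated with each other.

A user who must supply $X\subseteq\Omega_i$ and receives $D\subseteq\Omega\setminus\Omega_i$ remains free to sense more for herself. Her payoff before payments is

$$U_i(X,D)=\max_{X\subseteq Y\subseteq\Omega_i}\{v_i(D\cup Y)-c_i(Y)\}.$$

Monotonicity of $v_i$ and subadditivity of $c_i$ give

$$U_i(X\cup X',D)\ge U_i(X,D)-c_i(X').\tag{1}$$

Table 1 defines the derived quantities. By (1), $0\le\hat c_i\le c_i$.

**Table 1. Key Notations**

| Symbol | Meaning |
|---|---|
| $U_i^0=U_i(\emptyset,\emptyset)$ | Payoff outside the market |
| $g_i(D)=U_i(\emptyset,D)$ | Payoff as a pure requester |
| $\hat c_i(X)=U_i^0-U_i(X,\emptyset)$ | Net cost as a pure sensor |
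| $c(A)=\sum_jc_j(A_j)$ | Total sensing cost of $A$ |

The preferences of [1], with cross-quality sharing, are a special case. A user's value is the largest nonnegative benefit of one sample she holds, net of the transmission cost if it is someone else's. Her cost is that of the highest quality she senses. Our model also allows any number of coupled data items and link-dependent transmission costs.

A market has *separated roles* if every user is either a requester with $\Omega_i=\emptyset$ or a sensor whose value is always zero.

### 2.3 Mechanisms and Benchmarks

A mechanism maps reported types, possibly at random, to a shared set $A$, deliveries $D_i\subseteq A\setminus A_i$, and charges $p_i$. User $i$ obtains $U_i(A_i,D_i)-p_i$. The welfare is $W=\mathbb E\sum_iU_i(A_i,D_i)$, and the budget surplus is $\Pi=\mathbb E\sum_ip_i$.

**Definition 1 (Self-Financing Mechanism).** A mechanism is *admissible* if, for every user and type, truthful reporting maximizes her expected payoff when the others are truthful, and this expected payoff is at least $U_i^0$. It is *self-financing* if, in addition, $\sum_ip_i=0$ always.

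Let $W^{\rm sb}$ be the largest welfare of a self-financing mechanism. For each type profile, let $O$ maximize $\sum_iU_i(O_i,O\setminus O_i)$, with ties broken toward smaller $c(O)$. Define

$$W^*=\mathbb E\sum_iU_i(O_i,O\setminus O_i),\qquad C=\mathbb E\,c(O),\qquad V=\mathbb E\sum_ig_i(O\setminus O_i).$$

We assume $W^*>0$ and call $W^{\rm sb}/W^*$ the *efficiency*. Always $V\ge W^*$, and $V=W^*+C$ under separated roles.

Sensing for private use is not counted in $C$. In the single-item model of [1], $C$ is the expected cost of at most one sample.

### 2.4 Basic Tools

**Lemma 1.** For $A\subseteq\Omega\setminus\Omega_i$,

$$\sum_j\big[g_i(A)-g_i(A\setminus A_j)\big]\le g_i(A),$$

and the same holds for $v_i$. If a random set $T$ contains each $j\ne i$ with probability $\lambda$, then $\mathbb E\,g_i(A_T)\ge\lambda g_i(A)$.

**Lemma 2.** An admissible mechanism with $\Pi\ge0$ can be made self-financing with the same welfare (cf. [18]). Let $\Gamma(\mu)$ be the supremum of $W+\mu\Pi$ over admissible mechanisms. Then $\Gamma$ is convex, $\Gamma(0)\le W^*$, and $\Gamma(\mu)=W^{\rm sb}$ for some $\mu\ge0$.

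The last tool is the Vickrey–Clarke–Groves (VCG) argument in the form used in [7].

**Lemma 3 (Pivot Charges).** Suppose a group chooses an option $z^*$ maximizing

$$J(z)=\sum_ib_i(z)+J_0(z).$$

Here $b_i$ is member $i$'s expected payoff and depends only on her own type, while $J_0$ and the option set depend on no member's type. Suppose every option $z$ has a version $z^{-i}$ such that, for all types, $b_i(z^{-i})=U_i^0$ and $b_k(z^{-i})=b_k(z)$ for $k\ne i$. Then there are charges under which truthful reporting is optimal, each member obtains at least $U_i^0$, and

$$p_i\ge J_0\big((z^*)^{-i}\big)-J_0(z^*).$$

## 3 Self-Financing below the Threshold

In this section, we divide the users into sensors $\mathcal S$ and requesters $\mathcal R$ before they report. The requesters then jointly buy an auction.

### 3.1 Prize Auction

A *prize* is a function $B=tf$, where $t\ge0$ and $f$ is a sum of functions $g_i$ of requesters. The auction selects a set $A^B$ of sensors' samples maximizing

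$$B(A)-\sum_{j\in\mathcal S}\hat c_j(A_j).$$

Let $\omega$ be this maximum, and let $\omega_{-j}$ be the maximum subject to $A_j=\emptyset$. Sensor $j$ receives $\pi_j^B=\hat c_j(A_j^B)+\omega-\omega_{-j}$.

**Proposition 1.** Truthful reporting is dominant for the sensors, and $\pi_j^B\ge\hat c_j(A_j^B)$. For every set $X$ of sensors' samples,

$$\sum_j\pi_j^B\le tf(A^B),\qquad tf(A^B)\ge tf(X)-c(X).\tag{2}$$

The factor $t$ plays the role of the sensors' revenue share in [1]. A small $t$ limits their rents, but discourages costly sensing.

### 3.2 Joint Contract

Fix $t$. A *contract* $z$ consists of a prize and a subscriber set $S_j\subseteq\mathcal N_j\cap\mathcal R$ for each sensor. The available prizes are $t\sum_{i\in\mathcal R}g_i$, over all possible requester profiles. Define

$$J(z)=\sum_{i\in\mathcal R}\mathbb E\,g_i\Big(\bigcup_{j:\,i\in S_j}A_j^B\Big)-\sum_{j\in\mathcal S}H_{|S_j|}\,\mathbb E\,\pi_j^B,\tag{3}$$

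where expectations use the sensors' *prior* and $H_0=0$.

> **Algorithm 1: Joint Contract**
> 1. Using only the requesters' reports, choose a contract maximizing (3).
> 2. Collect pivot charges from the requesters.
> 3. Run the contract's auction on the sensors' reports.
> 4. If $S_j\ne\emptyset$, sensor $j$ delivers $A_j^B$ to $S_j$ and receives $\pi_j^B$. Otherwise she neither delivers nor is paid.

**Theorem 1.** Let $0<\kappa<1$. Every market with $\kappa_\Delta\le\kappa$ has efficiency at least $(1-\kappa)^3/27$. Under separated roles, it has efficiency at least $(1-\sqrt\kappa)^2$.

## 4 Near-Full Efficiency with Endogenous Roles

Assigning roles in advance can waste a constant fraction of the welfare. In this section, every user keeps both roles. The difficulty is that her reported values can then affect her sales, while her reported costs can affect what she receives.

### 4.1 Team Game

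Split the users into teams $T_1,\dots,T_m$ and fix $t>0$. Data are traded only between teams. A *plan* of team $k$ has three parts:

- a subscriber set $S\subseteq T_k$;
- an offer $B_k$, equal to zero or to $t\sum_{i\in T_k}v_i$ for some possible profile of the team, with $B_k=0$ if $S=\emptyset$;
- a response rule mapping the other teams' offers to a supplied set $A_{T_k}$.

Teams choose plans simultaneously. Subscribers receive everything supplied outside their team, and other members receive nothing. Put

$$\mathrm{Out}_k=\sum_{\ell\ne k}B_k(A_{T_\ell}),\qquad \mathrm{In}_k=\sum_{\ell\ne k}B_\ell(A_{T_k}).$$

Treat each team as one player, who knows its members' types and has payoff

$$J_k=\sum_{i\in T_k}U_i(A_i,D_i)+\mathrm{In}_k-H_{|S|}\mathrm{Out}_k.\tag{4}$$

A plan is *saturated* for the team's type if, at every vector of offers and for every set $X$ of the team's samples,

$$\sum_{\ell\ne k}\big[B_\ell(A_{T_k}\cup X)-B_\ell(A_{T_k})\big]\le c(X).\tag{5}$$

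### 4.2 Team Mechanism

> **Algorithm 2: Team Market**
> 1. Assign users to $m$ teams independently and uniformly.
> 2. Fix a Bayes–Nash equilibrium of the team game that uses only saturated plans.
> 3. Draw and execute each team's equilibrium plan for its reported types.
> 4. Within each team, apply pivot charges to the expectation of (4).

The pivot charges, which may be negative, are the only actual transfers.

**Theorem 2.** Let $\kappa>0$. Every market with $\kappa_N\le\kappa$ has efficiency at least $1-5\kappa^{1/4}$.

Thus efficiency tends to one whenever $W^*/(C\ln N)\to\infty$, uniformly over networks and type distributions in our model.

## 5 Exact Worst-Case Efficiency

In this section, we find the limiting efficiency under separated roles and show that the threshold in Theorem 1 is sharp.

### 5.1 Efficiency Curve

Define

$$\phi(u)=1-u+u\ln u,\qquad \psi(y)=\frac{-\ln(1-y)}{y}.$$

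The function $\phi$ decreases from 1 to 0 on $[0,1]$, and $\psi$ increases from 1 to infinity on $(0,1)$. Let

$$e(\kappa)=\inf\big\{1-\alpha+\alpha w:\ \alpha,w\in[0,1],\ y\in(0,1),\ \alpha\,\psi(y)\,\phi(wy)\le\kappa\big\}.\tag{6}$$

Taking $w=0$ and $y\to0$ shows that $e(\kappa)\le\max\{1-\kappa,0\}$.

**Theorem 3 (Exact Curve).** Fix $\kappa>0$. The infimum of the efficiency over $N$-user markets with separated roles and $\kappa_N\le\kappa$ converges to $e(\kappa)$ as $N\to\infty$.

In (6), $1-\alpha$ is the share of value from rare events dominated by one requester, who can pay alone. The remaining share needs joint funding, and a fraction $w$ of it survives.

### 5.2 Hard Markets

**Proposition 2.**

(a) For every $\kappa>0$ and all large $N$, some market with separated roles, one sensor, one sample, and $\kappa_N\le\kappa$ has efficiency at most $e(\kappa)+o(1)$.

(b) For every $\kappa>1$, there are markets with $\kappa_N\le\kappa$ and efficiency $o(1)$ in which all users have identically distributed types and can sense the same single data item.

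Part (b) uses the quality-unaware preferences of [1], with a nonuniform type distribution.

**Corollary 1 (Sharp Threshold).** For $\kappa>0$, the infimum of the efficiency over all markets with $\kappa_\Delta\le\kappa$ is positive if and only if $\kappa<1$.

### 5.3 Contracts with Entry Fees

To match Proposition 2, we add an entry fee to the joint contract and let the mechanism subsidize part of the auction. Lowering the fee while raising the penalty on subsidies gives a differential inequality, which yields the following bound.

**Proposition 3.** Consider a market with separated roles and $\kappa_N\le\kappa$, scaled so that $V=1$. Let $\Lambda=\ln N+2\ln\ln N$. There is $\alpha\in[0,1]$ with the following properties.

(a) $W^{\rm sb}\ge1-\alpha-o(1)$.

(b) For every $\mu\ge0$, with $y=1-\exp(-\Lambda/(1+\mu))$, some $u\in[0,1]$ satisfies

$$\alpha\phi(u)\le\frac{\kappa}{\psi(y)}+o(1),\qquad y\,\Gamma(\mu)\ge\alpha u+(1-\alpha)y-o(1).$$

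The error terms depend only on $N$ and $\kappa$, and vanish as $N\to\infty$.

### 5.4 Impact of Private Costs

**Corollary 2.** As $\kappa\to0$,

$$(1-o(1))\sqrt{\frac{\kappa}{\ln(1/\kappa)}}\ \le\ 1-e(\kappa)\ \le\ 2\sqrt\kappa.$$

For comparison, suppose roles are separated and costs are public. Maximizing $\sum_{i\in S}v_i(A)-H_{|S|}c(A)$, as in [7], then gives welfare at least $V-H_NC\ge(1-\kappa)W^*$.

At $\kappa=0.01$, public costs therefore cause a loss of at most 1%. With private costs, the limiting worst-case loss is at least 5%, since $(\alpha,w,y)=(1,0.95,0.985)$ is feasible in (6).

## 6 Conclusion

With independent types, submodular values, and subadditive costs, a P2P data market has a positive worst-case efficiency guarantee exactly when its load is bounded below one. Endogenous roles and coupled data do not move this threshold. Under separated roles, (6) gives the whole large-market tradeoff.

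Three questions remain open. For endogenous roles, we prove only that $e(\kappa)$ is an upper bound, and the loss exponent lies between $1/4$ and $1/2$. We do not know whether $N$ can be replaced by $\Delta$ in Theorems 2 and 3. Finally, our mechanisms use priors and may need exponential computation, so a lightweight implementation is still needed.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* Let $Y$ attain $g_i(A)$. Comparing $Y$ with the empty set gives

$$c_i(Y)\le v_i(A\cup Y)-v_i(A)\le v_i(Y).$$

Hence $\beta(T)=v_i(A_T\cup Y)-c_i(Y)$ is submodular with $\beta(\emptyset)\ge0$. Also $\beta(T)\le g_i(A_T)$, with equality when $T$ contains all users.

Let $d_j=\beta(\{1,\dots,j\})-\beta(\{1,\dots,j-1\})$, so that $\sum_jd_j=g_i(A)-\beta(\emptyset)$ and $d_i=0$. Submodularity gives

$$g_i(A)-g_i(A\setminus A_j)\le d_j,\qquad g_i(A_T)\ge\beta(\emptyset)+\sum_{j\in T}d_j.$$

Sum the first inequality and take expectations in the second. For $v_i$, use $Y=\emptyset$. ∎

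*Lemma 2.* Let $\bar p_i$ be user $i$'s expected charge given her report. Replace her charge by

$$\bar p_i-\frac1{N-1}\sum_{k\ne i}(\bar p_k-\mathbb E\bar p_k)-\frac{\Pi}{N}.$$

These charges sum to zero. By independence, each interim charge falls by the constant $\Pi/N\ge0$, so admissibility is preserved.

Thus $W^{\rm sb}$ is the maximum of $W$ over admissible mechanisms with $\Pi\ge0$. This is a finite linear program that is feasible and bounded, so the constraint $\Pi\ge0$ has an optimal multiplier $\mu$. The function $\Gamma$ is a supremum of affine functions, and no mechanism has welfare above $W^*$. ∎

*Lemma 3.* Using reported types, charge

$$p_i=b_i(z^*)-J(z^*)+\max_z\big[J(z^{-i})-U_i^0\big].$$

The last term does not depend on $i$'s report. Her payoff is $J(z^*)$, evaluated at her true type, minus that term. Truthful reporting maximizes this payoff and makes it at least $U_i^0$. Taking $z=z^*$ in the last term gives the bound on $p_i$. ∎

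## Appendix B: Proofs of Proposition 1 and Theorem 1

*Proposition 1.* The auction is a VCG mechanism, and $\omega\ge\omega_{-j}$. Deleting $j$'s samples from $A^B$ gives a candidate for $\omega_{-j}$, so

$$\pi_j^B\le B(A^B)-B(A^B\setminus A_j^B).$$

Lemma 1 now gives the first part of (2). The second follows from $tf(A^B)\ge\omega\ge tf(X)-c(X)$. ∎

*Theorem 1.* Sensors cannot affect the contract, so Proposition 1 gives their incentive and participation constraints. For requesters, apply Lemma 3, where $z^{-i}$ removes $i$ from every $S_j$. It gives

$$p_i\ge\sum_{j:\,i\in S_j}\frac{\mathbb E\,\pi_j^B}{|S_j|}.$$

These charges cover the expected payments to sensors, so $\Pi\ge0$.

A sensor with subscribers contributes $U_j^0-\hat c_j(A_j^B)\ge-\pi_j^B$ to welfare. Any other sensor contributes $U_j^0\ge0$. Hence $W\ge\mathbb E\max_zJ(z)$.

Let $t=x/H_\Delta$ with $0<x<1$. Consider the contract with $f=\sum_{i\in\mathcal R}g_i$ and $S_j=\mathcal N_j\cap\mathcal R$. Applying (2) at each type profile with $X=O_{\mathcal S}$ gives

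$$W\ge(1-x)\,\mathbb E f(A^B)\ge(1-x)\Big(\mathbb E f(O_{\mathcal S})-\frac{H_\Delta}{x}\,\mathbb E\,c(O_{\mathcal S})\Big).$$

Under separated roles $O_{\mathcal S}=O$, and $x=\sqrt\kappa$ gives $W\ge(1-\sqrt\kappa)^2W^*$.

In general, make each user a sensor independently with probability $\delta=(1-\kappa)/3$, and take $x=1-\delta$. Lemma 1 gives $\mathbb Ef(O_{\mathcal S})\ge\delta(1-\delta)V$, while $\mathbb E\,c(O_{\mathcal S})=\delta C$. Therefore

$$\frac W{W^*}\ge\delta^2\,\frac{(1-\delta)^2-\kappa}{1-\delta}\ge\delta^3.$$

Lemma 2 makes both mechanisms self-financing. ∎

## Appendix C: Proof of Theorem 2

Assume $\kappa<5^{-4}$, since the claim is otherwise trivial. Set $m=\lceil\kappa^{-1/4}\rceil$ and $t=\sqrt\kappa/H_N$. Then $mH_Nt\le2\kappa^{1/4}<1$.

**1) A saturated equilibrium exists.** If (5) fails at some offer vector, add $X$ to the response at that vector. By (1), the team's payoff does not fall against any plans of the others, whose supplies do not depend on this response. The response grows strictly, so the process ends. Every plan is thus matched or improved by a saturated one.

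By Nash's theorem, the finite Bayesian game restricted to saturated plans has an equilibrium. It is also an equilibrium of the unrestricted game.

**2) The mechanism is admissible.** Fix team $k$, and take expectations over the other teams' types and plans. By independence, the expected payoff $b_i(z)$ from a plan $z$ depends only on $i$'s type. The remaining terms of (4) depend on no member's type.

Define $z^{-i}$ by removing $i$ from $S$, deleting her samples from every response, and setting $B_k=0$ if no subscriber remains. She then obtains $U_i^0$. Her teammates' supplies and deliveries are unchanged. Every equilibrium plan maximizes the expectation of (4), so Lemma 3 applies.

**3) There is no expected deficit.** Lemma 3 gives

$$p_i\ge\mathbf 1\{i\in S\}\frac{\mathbb E\,\mathrm{Out}_k}{|S|}-\mathbb E\sum_{\ell\ne k}\big[B_\ell(A_{T_k})-B_\ell(A_{T_k}\setminus A_i)\big],$$

where the first term is zero for nonsubscribers. By Lemma 1, the team's charges total at least $\mathbb E[\mathrm{Out}_k-\mathrm{In}_k]$.

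Since $\sum_k\mathrm{Out}_k=\sum_k\mathrm{In}_k$, we have $\Pi\ge0$. The same identity and $H_{|S|}\mathrm{Out}_k\ge\mathrm{Out}_k$ give $W\ge\sum_k\mathbb EJ_k$.

**4) Every team has a good deviation.** Team $k$ can subscribe all its members, offer $t\sum_{i\in T_k}v_i$, and supply nothing. Let $A$ be the set then supplied by the others, and put $Z=\sum_{i\in T_k}g_i(A)$. Since $g_i\ge v_i$, we have $\mathrm{Out}_k\le mtZ$. The deviation therefore earns at least $(1-mH_Nt)Z$.

For $\ell\ne k$, put $d_{i\ell}=v_i(A_{T_\ell}\cup O_{T_\ell})-v_i(A_{T_\ell})$. All offers are monotone, so saturation of team $\ell$ gives

$$t\sum_{i\in T_k}d_{i\ell}\le c(O_{T_\ell}).$$

Let $O'=O\setminus O_{T_k}$. For every $Y\subseteq\Omega_i$, monotonicity and submodularity give

$$v_i(O'\cup Y)\le v_i(A\cup Y)+\sum_{\ell\ne k}d_{i\ell}.$$

Subtract $c_i(Y)$, maximize over $Y$, and sum over the team. This yields

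$$Z\ge\sum_{i\in T_k}g_i(O')-c(O)/t.$$

Each other user lies outside $i$'s team with probability $1-1/m$. Summing over teams and using Lemma 1,

$$W\ge(1-mH_Nt)\Big[\Big(1-\frac1m\Big)V-\frac{mC}{t}\Big]\ge\Big(1-\frac1m-2m\sqrt\kappa\Big)V.$$

This is at least $(1-5\kappa^{1/4})W^*$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Proposition 2

We use a standard fact [19]. Under admissibility, the interim allocation rule of a single-parameter trader is a mixture of posted prices and no trade. A buyer pays at most, and a seller receives at least, the expected payment of that mixture.

**1) Construction.** Fix $(\alpha,w,y)$ with $\alpha>0$ and $\alpha\psi(y)\phi(wy)<\kappa$. Such triples approach the infimum in (6). Put

$$u=wy,\quad z=-\ln(1-y),\quad h=\lfloor N/\ln N\rfloor,\quad \nu=\frac{\ln h}{z},\quad\mu=\nu-1.$$

There are $n=N-2$ ordinary requesters with values in $\{1,\dots,h\}$. Their tail probabilities $q_k=\Pr(v\ge k)$ are defined by $q_1=1$ and

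$$\nu k(q_k-q_{k+1})=\mu q_{k+1},\qquad k<h.\tag{7}$$

Then $(k+1)q_{k+1}/(kq_k)=1+1/(\nu k+\mu)$, so $hq_h\to\exp(z)=1/(1-y)$. Summing (7) gives $\mathbb Ev=\nu hq_h-\mu$. With $Q=n\nu hq_h$, it follows that

$$n\,\mathbb Ev=(y+o(1))Q,\qquad nq_h\to\infty.$$

One exceptional requester has value $2^kd$ with probability $2^{-k}$ for $k=1,\dots,N$, and value zero otherwise. Choose $d$ so that her mean value is $Nd=(1/\alpha-1)yQ$.

The sensor reaches everyone. Her cost is drawn from the distribution function $uQ/(Q-\mu x)$ on $[0,(1-u)Q/\mu]$ and rounded up to an integer. If $u=0$, it is $\lceil Q/\mu\rceil$. Its mean is $(\phi(u)+o(1))Q/\mu$, and

$$(Q-\mu x)\Pr(c\le x)\le uQ\quad\text{for all }x\ge0.\tag{8}$$

The mean cost is $o(Q)$, so $W^*=(y/\alpha+o(1))Q$. Since $H_N/\mu\to z$, the load satisfies $\kappa_N\le\alpha\psi(y)\phi(u)+o(1)$. This is at most $\kappa$ for large $N$.

**2) Welfare bound.** A self-financing mechanism has $W=W+\mu\Pi$. We bound each user's contribution to the right side.

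Let $x(k)$ and $\bar U(k)$ be an ordinary requester's interim service probability and payoff. Admissibility gives $\bar U(k)\ge\sum_{l<k}x(l)$. By (7), her contribution is

$$\nu\,\mathbb E[v\,x(v)]-\mu\,\mathbb E\bar U(v)\le\nu hq_h\,x(h).$$

Let $Z$ count the ordinary requesters of value $h$, and let $\sigma$ be the probability that the sample is supplied. Their total contribution is at most

$$\nu h\,\mathbb E[Z\,\mathbf 1\{\text{supplied}\}]\le Q\sigma+\nu h\sqrt{nq_h}=Q\sigma+o(Q).\tag{9}$$

The sensor contributes at most $-\mu P$, where $P$ is her expected receipt. By (8), $Q\sigma-\mu P\le uQ$.

No posted price collects more than $2d$ from the exceptional requester. She therefore contributes at most $Nd+2\mu d=Nd+o(Q)$. Altogether,

$$W\le\big(u+(1/\alpha-1)y+o(1)\big)Q=(1-\alpha+\alpha w+o(1))W^*.$$

This proves (a).

**3) Identical distributions.** For (b), choose $y$ with $\psi(y)<\kappa$ and take $n=N$. Give every user the ordinary value distribution and the deterministic sensing cost $Q/\nu$, on a complete network. Then $W^*=(y+o(1))Q$ and $\kappa_N\le\psi(y)+o(1)$. The cost exceeds $h$, so nobody senses for private use.

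Let $x(k)$ be the probability of holding the data in either role. Budget balance gives $W=\nu W-\mu\sum_i\mathbb E\bar U_i$. The value and payoff terms are bounded by (9), and sensing costs subtract at least $\nu(Q/\nu)\sigma=Q\sigma$. Hence $W\le o(Q)$. ∎

## Appendix E: Proof of Proposition 3

Put $L=\ln N$, so that $C\le\kappa/L$. For a requester profile $v$, define

$$f_v=\sum_iv_i,\qquad V_i(v)=\mathbb E[v_i(O)\mid v],\qquad C(v)=\mathbb E[c(O)\mid v].$$

Write $V_I=\sum_{i\in I}V_i(v)$, and let $V(v)$ be the sum over all requesters. Let $\mathcal E$ be the event $V(v)>L$, which has probability at most $1/L$. Set $\alpha=\mathbb E[V(v);\mathcal E^c]$, where the semicolon restricts the expectation to an event.

**1) One requester dominates on $\mathcal E$.** Split the requesters into $I$ and $I'$. Let $X$ be the optimal welfare when only $I$ is present, averaged over sensors' types. Define $X'$ similarly for $I'$.

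These variables are nonnegative and independent, with means at most 1. Also $X\ge V_I-C(v)$ and $X'\ge V_{I'}-C(v)$. By Cauchy–Schwarz,

$$\mathbb E[\min(V_I,V_{I'});\mathcal E]\le\sqrt{\mathbb E[XX']\Pr(\mathcal E)}+C=o(1).$$

For fixed $v\in\mathcal E$, we have $\min(V_I,V_{I'})\ge V_IV_{I'}/V(v)$. Under a uniformly random split, the latter has mean

$$\frac{V(v)^2-\sum_iV_i(v)^2}{4V(v)}\ge\frac{V(v)-\max_iV_i(v)}4.$$

Consequently,

$$\mathbb E[\max_iV_i(v);\mathcal E]\ge1-\alpha-o(1).\tag{10}$$

**2) Contracts.** A contract is now either null or a triple $(B,S,a)$:

- $B=t\sum_{i\in I}v_i'$ is a prize, for some $t\in[0,1]$, requester set $I$, and possible profile $v'$;
- $S\ne\emptyset$ is a set of subscribers, all of whom receive $A^B$;
- $a\in[0,\min\{L,P\}]$ is a subsidy, where $P=\mathbb E\sum_j\pi_j^B$.

We include the auction's tie-breaking rule in the contract, which makes the contract set compact. For a fee $r\ge0$ and a penalty $\gamma\ge0$, the requesters maximize

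$$J=\sum_{i\in S}\big(\mathbb E\,v_i(A^B)-r\big)-\gamma a-H_{|S|}(P-a).$$

Here expectations are over sensors' types, and $J=0$ for the null contract.

Apply Lemma 3, where removing the last subscriber gives the null contract. Each subscriber pays at least $r+(P-a)/|S|$, and the others pay at least zero. The mechanism is admissible and, conditional on $v$,

$$\Pi\ge r|S|-a,\qquad W\ge\sum_{i\in S}\mathbb E\,v_i(A^B)-P.\tag{11}$$

On $\mathcal E$, consider serving only the requester $i$ with largest $V_i(v)$, using the prize $L^{-1/2}v_i$ and $a=0$. By (2), this contract has

$$J\ge(1-L^{-1/2})V_i(v)-L^{1/2}C(v)-r.$$

Together with (10), this gives

$$\mathbb E[\max J;\mathcal E]\ge1-\alpha-r-o(1).\tag{12}$$

If $r=0$ and only $a=0$ is allowed, then (11) gives $\Pi\ge0$ and $W\ge\mathbb E\max J$. This proves (a).

**3) Differential inequality.** Put $\nu=1+\mu$ and, for $\tau\ge0$,

$$r(\tau)=2L\exp(-\nu\tau),\qquad\gamma(\tau)=\nu(1-\exp(-\tau)).$$

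For the chosen contract, (11) gives, conditional on $v$,

$$W+\mu\Pi\ge J+\nu r|S|-(\nu-\gamma)a=J+\frac{\partial J}{\partial\tau}.$$

The function $F(\tau)=\mathbb E\max J$ is Lipschitz. By the envelope theorem, $\Gamma(\mu)\ge F+F'$ almost everywhere. Multiply by $\exp(\tau)$ and integrate from 0 to $\tau^*=\Lambda/\nu$. Since $y=1-\exp(-\tau^*)$,

$$y\,\Gamma(\mu)\ge F(\tau^*)-(1-y)F(0).\tag{13}$$

At $\tau^*$, we have $Nr=2/L$ and $\gamma=\Lambda/\psi(y)$.

**4) Initial value.** Payments cover sensing costs, so $\mathbb E[f_v(A^B)\mid v]-P\le V(v)$. At $\tau=0$, every non-null contract therefore has

$$J\le V(v)+a-2L\le V(v)-L.$$

Hence $F(0)\le1-\alpha$.

**5) Final value.** For $t<1$, let $A^t$ be the auction outcome under the prize $tf_v$. Adding the optimality inequalities for $A^t$ and $O$ gives $f_v(A^t)\le f_v(O)$. On $\mathcal E^c$, (2) thus gives $P\le L$, so we may choose $a=P$ and subscribe everyone. Put $G(t)=\mathbb E[f_v(A^t);\mathcal E^c]\le\alpha$. At $\tau^*$,

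$$\mathbb E[\max J;\mathcal E^c]\ge(1-\gamma t)G(t)-2/L.$$

Let $\bar\gamma=\gamma+1$, and define $u\in[0,1]$ by

$$\alpha u=\sup_{0\le t<1/\bar\gamma}(1-\bar\gamma t)G(t),$$

with $u=1$ if $\alpha=0$. By (12), $F(\tau^*)\ge\alpha u+1-\alpha-o(1)$. Substituting into (13) proves the second inequality of (b).

Finally, $\max_A\{tf_v(A)-c(A)\}$ vanishes at $t=0$ and has derivative $f_v(A^t)$ almost everywhere. Comparing with $O$ at $\bar t=(1-u)/\bar\gamma$ gives

$$\alpha\bar t-C\le\int_0^{\bar t}G(t)\,dt\le\int_0^{\bar t}\frac{\alpha u}{1-\bar\gamma t}\,dt=-\frac{\alpha u\ln u}{\bar\gamma}.$$

Thus $\alpha\phi(u)\le\bar\gamma C\le\kappa/\psi(y)+o(1)$. The error is uniform in $\mu$ because $\psi\ge1$. ∎

## Appendix F: Proofs of Theorem 3 and the Corollaries

*Theorem 3.* Proposition 2(a) gives the upper bound. For the lower bound, take any sequence of the stated markets with $N\to\infty$. Scale them so that $V=1$, which gives $W^*\to1$.

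Choose $\mu_N$ with $\Gamma(\mu_N)=W^{\rm sb}$. By Lemma 2, $\Gamma\le1$ on $[0,\mu_N]$. Apply Proposition 3 at $\mu_N$. Pass to a subsequence on which $W^{\rm sb}$ tends to its lower limit $\ell$ and $\alpha,y,u$ converge, and use the same letters for their limits.

If $\alpha=0$, part (a) gives $\ell\ge1$. Otherwise there are three cases.

*Case 1: $0<y<1$.* Part (b) gives $\ell\ge1-\alpha+\alpha u/y$ and $\alpha\psi(y)\phi(u)\le\kappa$. Since $\ell\le1$, we have $w=u/y\le1$. Definition (6) gives $\ell\ge e(\kappa)$.

*Case 2: $y=1$.* Part (b) forces $\phi(u)=0$. Hence $u=1$ and $\ell\ge1$.

*Case 3: $y=0$.* Fix $y'\in(0,1)$. For large $N$, it corresponds to a multiplier in $[0,\mu_N]$, where $\Gamma\le1$. Part (b) at that multiplier gives $u'\le y'+o(1)$, and therefore $\alpha\phi(y')\le\kappa$. Letting $y'\to0$ gives $\alpha\le\kappa$. By part (a), $\ell\ge\max\{1-\kappa,0\}\ge e(\kappa)$. ∎

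*Corollary 1.* For $\kappa<1$, use Theorem 1. For $\kappa\ge1$, use Proposition 2(a), together with $e(\kappa)=0$ and $\kappa_\Delta\le\kappa_N$. ∎

*Corollary 2.* Theorems 1 and 3 give $e(\kappa)\ge(1-\sqrt\kappa)^2$. For the other bound, take $\alpha=1$ and $w=y=1-\varepsilon$. Then

$$\psi(y)\phi(wy)=(2+o(1))\,\varepsilon^2\ln(1/\varepsilon).$$

For any fixed $b\in(0,1)$, the choice $\varepsilon=b\sqrt{\kappa/\ln(1/\kappa)}$ is therefore feasible in (6) for small $\kappa$. ∎
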